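# The viscosity implicit midpoint rule for pseudocontractive and nonexpansive mappings in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rule $x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_nT\big(\frac{x_n+x_{n+1}}2\big)$ in a uniformly smooth Banach space, where $Q$ is a contraction and $\sum\lambda_n=\infty$. The convergence theorem of Aibinu, Pillay, Olaleru and Mewomo is improved in two directions.

First, we prove strong convergence for continuous pseudocontractions $T$ of linear growth that have a fixed point. We assume that $\gamma_n\to0$, that $\lambda_n/\gamma_n$ tends to zero with small variation, and that a step condition depending on the norm holds. The step condition is void in Hilbert spaces. In $L^p$, $3\le p<\infty$, it follows from $\gamma_n^3=o(\lambda_n)$, and the exponent 3 is optimal.

Second, for nonexpansive $T$ and with no further assumption on the weights, we determine exactly when the sequence converges and find its limit. This criterion remains valid if each implicit step is replaced by two evaluations of $T$.

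**Keywords:** Viscosity method, implicit midpoint rule, pseudocontraction, nonexpansive mapping, accretive mapping.

**2020 MSC:** 47H06, 47H09, 47J25, 47J26.

## 1. Introduction

Throughout, $E$ is a real uniformly smooth Banach space with normalized duality mapping $J$, and $K\subset E$ is nonempty, closed and convex. A mapping $T:K\to K$ is *nonexpansive* if it is 1-Lipschitz. It is a *pseudocontraction* if $A=I-T$ is *accretive*, that is,
$$\langle Ax-Ay,J(x-y)\rangle\ge0\qquad(x,y\in K).$$
It has *linear growth* if $\sup_{x\in K}\|Tx\|/(1+\|x\|)<\infty$, which is automatic when $T$ is Lipschitz or $K$ is bounded. Every nonexpansive mapping is a continuous pseudocontraction of linear growth. We write $F(T)$ for the fixed point set, and $Q:K\to K$ is always a contraction with constant $c\in[0,1)$.

The viscosity iteration $x_{n+1}=\lambda_nQx_n+(1-\lambda_n)Tx_n$ goes back to Halpern [10] and Moudafi [14]. Its basic control conditions are
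$$(A_1)\quad\lambda_n\to0,\qquad\qquad(A_2)\quad\sum_n\lambda_n=\infty.$$
For nonexpansive $T$ with a fixed point, and under an additional regularity condition on $\{\lambda_n\}$, Xu [24] proved convergence to the unique solution of
$$q\in F(T),\qquad\langle(I-Q)q,J(x-q)\rangle\ge0\quad(x\in F(T)).\tag{1.1}$$
Suzuki [21] showed that no regularity is needed if $Q$ is constant and $T$ is replaced by a fixed average of $I$ and $T$.

The viscosity implicit midpoint rule is
$$x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_nT\Big(\frac{x_n+x_{n+1}}2\Big),\qquad x_1\in K,\tag{1.2}$$
where always $\lambda_n,\beta_n,\gamma_n\ge0$ and $\lambda_n+\beta_n+\gamma_n=1$. The case $\beta_n=0$, with regular $\{\lambda_n\}$, was treated by Xu, Alghamdi and Shahzad [25] in Hilbert spaces and by Luo, Cai and Shehu [13] in uniformly smooth spaces. Yao, Shahzad and Liou [26] introduced the three-term form in Hilbert spaces, and Ke and Ma [12] allowed other intermediate points. Aibinu, Pillay, Olaleru and Mewomo then obtained the following.

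**Theorem 1.1** ([1, Theorem 3.3]). *Let $T:K\to K$ be nonexpansive with $F(T)\ne\emptyset$, and let $\lambda_n,\gamma_n\in(0,1)$. Assume $(A_1)$, $(A_2)$ and*
$$(A_6)\quad0<\liminf\beta_n\le\limsup\beta_n<1,\qquad(A_7)\quad\beta_{n+1}-\beta_n\to0.$$
*Then the sequence (1.2) converges strongly to the solution of (1.1).*

A later variant for generalized contractions [2] retains $(A_6)$. In Hilbert spaces, Sulaver [20] proved convergence of a hybrid implicit method whose viscosity weights need only satisfy $(A_1)$ and $(A_2)$. The paper [19] gives ratio conditions for Hilbert space schemes with vanishing relaxation, and uses a scalar recursion to show that the limit can move when those conditions fail.

For pseudocontractions, the closest results concern the explicit rule
$$x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_nTx_n\tag{1.3}$$
with constant $Q$; see Bruck [5], Reich [16], and Chidume and Zegeye [6]. For Lipschitz $T$, the last paper requires $\gamma_n^2=o(\lambda_n)$. This exponent cannot be raised even in the Euclidean plane (Example 5.1). Two problems arise.

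**Problem 1.2.** Does (1.2) converge for pseudocontractions, and how large may $\gamma_n$ be?

**Problem 1.3.** For a given nonexpansive $T$, exactly when does (1.2) converge, and must the implicit equation be solved accurately?

Theorem 3.3 addresses the first problem for continuous pseudocontractions of linear growth, under conditions $(A_2)$ and $(B_1)$–$(B_3)$ below. The conditions have to differ from those of Theorem 1.1, which is false for this class (Example 5.2). In $L^p$, $3\le p<\infty$, the step restriction is cubic rather than quadratic, and Theorem 3.5 shows that this order is optimal.

Theorem 3.8 solves the second problem for all weights satisfying $(A_2)$. It contains Theorem 1.1. It also gives an explicit implementation for nonlinear $T$, as requested in the open question of [1].

## 2. Preliminaries

The function $\Phi(x)=\frac12\|x\|^2$ has derivative $J$, and $J$ is norm-to-norm uniformly continuous on bounded sets. Hence
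$$\Phi(x+y)=\Phi(x)+\langle y,Jx\rangle+o(\|y\|)\qquad(y\to0),\tag{2.1}$$
uniformly for $x$ in bounded sets. Convexity of $\Phi$ gives
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.2}$$
We use four known results.

**Lemma 2.1** ([23]). *Let $a_n,e_n\ge0$ and $\sigma_n\in[0,1]$, with $\sum\sigma_n=\infty$ and $\sum e_n<\infty$. Suppose that, for large $n$,*
$$a_{n+1}\le(1-\sigma_n)a_n+\sigma_n\delta_n+e_n.$$
*If $\delta\ge0$ and $\limsup\delta_n\le\delta$, then $\limsup a_n\le\delta$.*

The usual statement has $\delta=0$. Applying it to $(a_n-\delta)^+$ gives the form above.

**Lemma 2.2** ([17, 24]). *Let $T:K\to K$ be nonexpansive. For $t\in(0,1]$, let $z_t\in K$ be the unique solution of*
$$z_t=tQz_t+(1-t)Tz_t.\tag{2.3}$$
*If $F(T)\ne\emptyset$, then (1.1) has a unique solution $q$, and $z_t\to q$ as $t\to0$.*

**Lemma 2.3** ([22, Lemma 2.12]). *Let $T$ and $q$ be as in Lemma 2.2. If $\{x_n\}\subset K$ is bounded and $x_n-Tx_n\to0$, then $\limsup\langle Qq-q,J(x_n-q)\rangle\le0$.*

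**Lemma 2.4** ([8]). *Let $T:K\to K$ be a continuous pseudocontraction. For $y\in K$ and $s\in[0,1)$, the equation $m=(1-s)y+sTm$ has exactly one solution in $K$.*

Taking $s=\frac12$ defines $S=(I+A)^{-1}:K\to K$. Accretivity shows that $S$ is nonexpansive, and clearly $F(S)=F(T)$.

Our step condition involves the nonnegative, nondecreasing function
$$\chi_E(\tau)=\sup\{\|x-y\|-\|x+y\|:\ \|x\|=1,\ \|y\|\le\tau,\ \langle y,Jx\rangle\ge0\}.$$
It is a small-scale relative of the constants that compare Birkhoff and isosceles orthogonality; see [15].

**Lemma 2.5.** *We have $\chi_E(\tau)=o(\tau)$ as $\tau\to0$. In a Hilbert space, $\chi_E=0$. In $L^p$, $1<p<\infty$,*
$$\chi_E(\tau)\le C_p\tau^{\min\{p,3\}}\qquad(0\le\tau\le1).$$

*Proof.* Let $x,y$ be as in the definition. Then $\|x+y\|\ge\langle x+y,Jx\rangle\ge1$, so
$$\|x-y\|-\|x+y\|\le\|x-y\|+\|x+y\|-2=o(\tau)$$
by uniform smoothness. In a Hilbert space, $\|x-y\|^2-\|x+y\|^2=-4\langle x,y\rangle\le0$.

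For $L^p$, put $s=\min\{p,3\}$. All real $a,b$ satisfy
$$\big||a+b|^p-|a-b|^p-2p|a|^{p-1}(\operatorname{sgn}a)b\big|\le C(|a|^{p-s}|b|^s+|b|^p).$$
Indeed, if $|b|<|a|/2$, the quadratic terms in Taylor's formula cancel and leave at most $C|a|^{p-3}|b|^3$. Otherwise, each term on the left is at most $C|b|^p$.

Integration and Hölder's inequality give $\|x-y\|^p-\|x+y\|^p\le2C\tau^s$. Finally, $u-v\le u^p-v^p$ whenever $u\ge v\ge1$. ∎

## 3. Main results

### 3.1. Pseudocontractive mappings

Let $T:K\to K$ be a continuous pseudocontraction and $A=I-T$. In this subsection $\lambda_n,\gamma_n>0$ and $\theta_n=\lambda_n/\gamma_n$. We consider the conditions

- $(B_1)$ $\gamma_n\to0$ and $\theta_n\to0$;
- $(B_2)$ either $\sum|\theta_{n+1}-\theta_n|<\infty$ or $\theta_{n+1}-\theta_n=o(\lambda_n)$;
- $(B_3)$ $\chi_E(M\gamma_n)=o(\lambda_n)$ for every $M>0$.

By Lemma 2.5, these are compatible with $(A_2)$ in every uniformly smooth space: take $\gamma_n=1/(2\sqrt n)$ and let $\theta_n\le1$ decrease to zero slowly enough.

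**Remark 3.1.** In terms of $m_n=(x_n+x_{n+1})/2$, equation (1.2) reads
$$m_n=\tfrac12\lambda_nQx_n+\tfrac12(1+\beta_n)x_n+\tfrac12\gamma_nTm_n.$$
By Lemma 2.4, it defines a unique sequence in $K$. Put
$$r_n=\frac{\gamma_n}{2-\gamma_n},\qquad\alpha_n=\frac{\lambda_n}{2-\gamma_n}=\theta_nr_n,\qquad d_n=Qx_n-x_n.$$
Then $\lambda_n/2\le\alpha_n\le\lambda_n$ and $\gamma_n/2\le r_n\le\gamma_n$. The rule becomes
$$x_{n+1}-x_n=2\alpha_nd_n-2r_nAm_n,\tag{3.1}$$
and therefore
$$m_n+r_nAm_n=x_n+\alpha_nd_n,\qquad m_n-r_nAm_n=x_{n+1}-\alpha_nd_n.\tag{3.2}$$

If $F(T)\ne\emptyset$, Lemma 2.2 applied to $S$ shows that (1.1) has a unique solution $q$. We write $v=Qq-q$ and $\rho_n=\|x_n-q\|$.

**Lemma 3.2.** *Suppose that $T$ has linear growth, that $F(T)\ne\emptyset$, and that $(B_1)$ and $(B_3)$ hold. Then $\{x_n\}$ is bounded and $x_{n+1}-x_n=O(r_n)$. For each fixed $\delta>0$, along the indices with $\rho_n\ge\delta$,*
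$$\|x_{n+1}-q-\alpha_nd_n\|\le(1+o(\alpha_n))\|x_n-q+\alpha_nd_n\|.\tag{3.3}$$

*Proof.* Choose $L$ with $\|Ax\|\le L(1+\|x-q\|)$ on $K$. Since $Aq=0$, we have $\langle Am_n,J(m_n-q)\rangle\ge0$. Together with (3.2), this gives
$$\|m_n-q\|\le\|x_n-q+\alpha_nd_n\|\le(1-(1-c)\alpha_n)\rho_n+\alpha_n\|v\|.\tag{3.4}$$
By (3.1) and $(B_1)$, there is thus a constant $C$ with
$$\|x_{n+1}-x_n\|\le Cr_n(1+\rho_n).\tag{3.5}$$

If $n$ is large and $\rho_n\ge\delta$, then (3.5) gives $\|m_n-q\|\ge\delta/2$. Hence
$$\|r_nAm_n\|\le M\gamma_n\|m_n-q\|,\qquad M=L(1+2/\delta).$$
The definition of $\chi_E$ yields
$$\|m_n-q-r_nAm_n\|\le\|m_n-q+r_nAm_n\|+\chi_E(M\gamma_n)\|m_n-q\|.$$
Now (3.2), (3.4) and $(B_3)$ prove (3.3).

For boundedness, use the identity
$$(1+\alpha_n)(x_{n+1}-q)=(x_{n+1}-q-\alpha_nd_n)+\alpha_n(x_{n+1}-x_n)+\alpha_n(Qx_n-q).$$
When $\rho_n\ge1$, estimates (3.3)–(3.5) give
$$(1+\alpha_n)(\rho_{n+1}-\rho_n)\le-\alpha_n\big[(2(1-c)-o(1))\rho_n-2\|v\|\big].$$
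Put $\rho^*=\max\{1,2\|v\|/(1-c)\}$ and let $n$ be large. If $\rho_n\ge\rho^*$, then $\rho_{n+1}\le\rho_n$. If $\rho_n<\rho^*$, then $\rho_{n+1}\le\rho^*+1$ by (3.5). Thus $\{\rho_n\}$ is bounded, and (3.5) gives the remaining assertion. ∎

**Theorem 3.3.** *Let $K$ be a nonempty closed convex subset of a uniformly smooth Banach space $E$, and let $Q:K\to K$ be a contraction. Let $T:K\to K$ be a continuous pseudocontraction of linear growth with $F(T)\ne\emptyset$. If $(A_2)$ and $(B_1)$–$(B_3)$ hold, then for every $x_1\in K$ the sequence (1.2) converges strongly to the solution $q$ of (1.1).*

*Proof.* Fix $\delta\in(0,1)$ and put
$$\Phi_n=\Phi(x_n-q),\qquad f_n=\langle v,J(x_n-q)\rangle,\qquad\kappa=4(1-c).$$

**Step 1: An estimate at $q$.** By Lemma 3.2, $\{d_n\}$ is bounded and $J(x_{n+1}-q)-J(x_n-q)\to0$. Square (3.3) and apply (2.1) to both sides. For $\rho_n\ge\delta$ we obtain
$$\Phi_{n+1}\le\Phi_n+2\alpha_n\langle d_n,J(x_n-q)\rangle+o(\alpha_n).$$
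Since $\langle d_n,J(x_n-q)\rangle\le f_n-(1-c)\rho_n^2$, it follows that
$$\Phi_{n+1}\le(1-\kappa\alpha_n)\Phi_n+2\alpha_nf_n+o(\alpha_n)\qquad(\rho_n\ge\delta).\tag{3.6}$$

**Step 2: A telescoping bound for $f_n$.** For $s\in(0,1)$, let $y_s=sQy_s+(1-s)Sy_s$ and $u_s=Sy_s$. By Lemma 2.2, both $y_s$ and $u_s$ tend to $q$ as $s\to0$. Moreover,
$$Au_s=y_s-u_s=sv_s,\qquad\text{where }v_s=Qy_s-u_s\to v.$$
By uniform continuity of $J$, we can fix $s$ so that
$$|\langle v_s,J(x_n-u_s)\rangle-f_n|\le\delta\quad\text{for all }n.$$

The sequence $G_n=\Phi(x_n-u_s)/s$ is nonnegative and bounded. Using (2.1), then (3.1) with $\alpha_n=o(r_n)$, and then accretivity, we find
$$\begin{aligned}
s(G_{n+1}-G_n)&=\langle x_{n+1}-x_n,J(m_n-u_s)\rangle+o(r_n)\\
&=-2r_n\langle Am_n,J(m_n-u_s)\rangle+o(r_n)\\
&\le-2r_ns\langle v_s,J(m_n-u_s)\rangle+o(r_n)\\
&\le-2r_ns(f_n-\delta)+o(r_n).
\end{aligned}$$
Multiplication by $\theta_n/s$ gives
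$$2\alpha_nf_n\le2\alpha_n\delta+\theta_n(G_n-G_{n+1})+o(\alpha_n).\tag{3.7}$$

**Step 3: Convergence.** Put $V_n=\Phi_n+\theta_nG_n$ and $G=\sup G_n$. Since $\theta_nG_n\to0$, estimates (3.6) and (3.7) show that, for $\rho_n\ge\delta$,
$$V_{n+1}\le(1-\kappa\alpha_n)V_n+2\alpha_n\delta+o(\alpha_n)+G|\theta_{n+1}-\theta_n|.$$
If $\rho_n<\delta$ and $n$ is large, then $V_{n+1}\le\delta^2/2+o(1)\le\delta$.

Let $\eta=\max\{\delta,2\delta/\kappa\}$ and $a_n=(V_n-\eta)^+$. In both cases, for large $n$,
$$a_{n+1}\le(1-\kappa\alpha_n)a_n+o(\alpha_n)+G|\theta_{n+1}-\theta_n|.$$
By $(A_2)$, $(B_2)$ and Lemma 2.1, $a_n\to0$. Hence $\limsup\Phi_n\le\eta$. Letting $\delta\to0$ proves the theorem. ∎

Bounded variation of the regularization parameter, as in $(B_2)$, was used for continuous-time flows in Hilbert spaces by Cominetti, Peypouquet and Sorin [7]. Lemma 2.5 makes $(B_3)$ explicit in the classical spaces.

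**Corollary 3.4.** *In Theorem 3.3, condition $(B_3)$ can be omitted if $E$ is a Hilbert space. If $E=L^p$, $1<p<\infty$, it can be replaced by $\gamma_n^{\min\{p,3\}}=o(\lambda_n)$.*

We next show that the cubic order is optimal. The mechanism is the growth in $L^p$ of dispersive difference schemes, which is classical for constant steps; see Brenner and Thomée [4].

**Theorem 3.5.** *Let $1<p<\infty$, $p\ne2$, and*
$$\lambda_n=\frac1{2n},\qquad\gamma_n=\frac1{2n^b}.\tag{3.8}$$
*If $0<b<1/3$, there are a closed subspace $K$ of $L^p(\mathbb R)$, a bounded linear pseudocontraction $T:K\to K$ with $F(T)=\{0\}$, a contraction $Q$ and a point $x_1\in K$ for which the sequence (1.2) is unbounded.*

*Proof.* **Step 1: The operators.** Let $K$ consist of the real functions in $L^p(\mathbb R)$ whose Fourier transform is supported in $[-2,2]$. Put $Ax=x'$ and $T=I-A$.

On $K$, the operator $A$ is convolution with a Schwartz function, so it is bounded. It generates the isometric translation group, so $\langle Ax,Jx\rangle=0$. Its kernel is $\{0\}$.

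Take $Q=cI$, with $c\in(\frac12,1)$ to be chosen, and put $\varepsilon_n=2(1-c)\alpha_n\le(1-c)/n$. Equation (3.1) becomes
$$(I+r_nA)x_{n+1}=((1-\varepsilon_n)I-r_nA)x_n.$$
Thus $x_{n+1}=U_nx_1$ for a bounded linear operator $U_n$ on $K$. On Schwartz functions in $K$, it acts as the Fourier multiplier
$$\prod_{k=1}^n\frac{1-\varepsilon_k-ir_k\xi}{1+ir_k\xi}=P_ng_n(\xi)e^{-i\varphi_n(\xi)},$$
where
$$P_n=\prod_{k=1}^n(1-\varepsilon_k),\qquad\varphi_n(\xi)=2\sum_{k=1}^n\arctan(r_k\xi),$$
$$g_n(\xi)=\prod_{k=1}^n\Big(1-\frac{i\varepsilon_kr_k\xi}{(1-\varepsilon_k)(1-ir_k\xi)}\Big).$$

**Step 2: Estimates for the multiplier.** Below, $C$ denotes constants independent of $n$, and $N=n^{1-3b}$. From $1-\varepsilon_k\ge e^{-2\varepsilon_k}$ we get $P_n\ge n^{-2(1-c)}/C$.

The factors of $g_n$ have no real zeros and differ from 1 by $O(k^{-1-b})$ in $C^1[-2,2]$. Hence $\{g_n\}$ and $\{1/g_n\}$ are bounded in $C^1[-2,2]$. For $1\le|\xi|\le2$,
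$$|\varphi_n''(\xi)|=\sum_{k=1}^n\frac{4r_k^3|\xi|}{(1+r_k^2\xi^2)^2}\ge N/C.$$

Fix $\psi\ne0$ whose Fourier transform is real, even, smooth and supported in $1\le|\xi|\le2$. Define $\psi_n^\pm\in K$ by
$$\widehat{\psi_n^\pm}=(g_ne^{-i\varphi_n})^{\pm1}\widehat\psi.$$
Van der Corput's lemma [18, Chapter VIII, §1.2] states that, for a smooth real phase with $|\phi''|\ge\Lambda>0$ on an interval,
$$\Big|\int e^{i\phi}a\Big|\le C\Lambda^{-1/2}(\|a\|_\infty+\|a'\|_1)$$
on that interval. Applied to the Fourier inversion formula, it gives $\|\psi_n^\pm\|_\infty\le CN^{-1/2}$. Plancherel's theorem gives $C^{-1}\le\|\psi_n^\pm\|_2\le C$. With $p'=p/(p-1)$ and $d=|\frac12-\frac1p|$, interpolation yields
$$\|\psi_n^\pm\|_{\max\{p,p'\}}\le CN^{-d}.$$

**Step 3: Growth.** If $p>2$, use $U_n\psi_n^-=P_n\psi$. If $p<2$, use $U_n\psi=P_n\psi_n^+$ and
$$\|\psi_n^+\|_p\ge\|\psi_n^+\|_2^2/\|\psi_n^+\|_{p'}\ge N^d/C.$$
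In either case,
$$\|U_n\|\ge n^{(1-3b)d-2(1-c)}/C.$$
Choose $c$ so close to 1 that the exponent is positive. The uniform boundedness principle supplies $x_1$ with an unbounded orbit. ∎

For $0<b<1$, the weights (3.8) satisfy $(A_2)$, $(B_1)$ and $(B_2)$. In $L^p(\mathbb R)$ with $3\le p<\infty$, the conclusion of Theorem 3.3 therefore holds for $1/3<b<1$ and can fail for $0<b<1/3$. Given $s>3$, choosing $1/s<b<1/3$ shows that $\gamma_n^s=o(\lambda_n)$ is not sufficient.

### 3.2. Nonexpansive mappings

Now let $T$ be nonexpansive; any of the weights may vanish. Choose arbitrary $k_n\in\{2,3,\dots\}\cup\{\infty\}$ and define
$$w_n^0=x_n,\qquad w_n^{i+1}=\lambda_nQx_n+\beta_nx_n+\gamma_nT\Big(\frac{x_n+w_n^i}2\Big),\qquad x_{n+1}=w_n^{k_n}.\tag{3.9}$$
The map $w_n^i\mapsto w_n^{i+1}$ is a $\frac12$-contraction, and $w_n^\infty$ denotes its fixed point. Thus $k_n=\infty$ is exactly (1.2), while $k_n=2$ uses two evaluations of $T$.

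Write $x_{n+1}=W_nx_n$. Let $W_n^0$ be the corresponding map with weights $(0,1-\gamma_n,\gamma_n)$.

**Lemma 3.6.** *Let $x,y\in K$, and let $w^i$ be the stages defining $W_nx$. Then:*

(a) $\|W_nx-W_ny\|\le(1-(1-c)\lambda_n)\|x-y\|$;

(b) $\|W_nx-W_n^0x\|\le2\lambda_n\|Qx-x\|$;

(c) $\|w^i-x\|\le2\min\{\|w^1-x\|,\|W_nx-x\|\}$ *for* $0\le i\le\infty$.

*Proof.* The distances $e_i$ between the stages for $x$ and $y$ satisfy
$$e_{i+1}\le(c\lambda_n+\beta_n+\tfrac12\gamma_n)e_0+\tfrac12\gamma_ne_i.\tag{3.10}$$
By induction, (3.10) implies $e_i\le(1-(1-c)\lambda_n)e_0$ for $i\ge1$. This proves (a).

For (b), the corresponding distances satisfy $e_0=0$ and $e_{i+1}\le\lambda_n\|Qx-x\|+e_i/2$.

The first bound in (c) follows by summing a geometric series. For the second, put $e=\|w^\infty-x\|$, so that $\|w^i-w^\infty\|\le2^{-i}e$. Then $\|w^i-x\|\le\frac32e$ for $i\ge1$, while $\|W_nx-x\|\ge\frac34e$. ∎

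The next lemma adapts the argument of Ishikawa [11] and Goebel and Kirk [9], expressed through the familiar Bishop–Phelps ordering. Their estimate degenerates as $\gamma_n\to1$, and the second case of the proof handles this range.

**Lemma 3.7.** *Let $y_0,\dots,y_N$ be successive iterates of (3.9) with all $\lambda_n=0$. Suppose that $\|y_0-x^*\|\le D/2$ for some $x^*\in F(T)$. Put $R=\|y_0-Ty_0\|$ and $\Gamma_n=\sum_{0\le j<n}\gamma_j$. Then*
$$\|y_N-Ty_N\|\le R-e^{-3\Gamma_N}(R\Gamma_N/10-D)^+.$$

*Proof.* We may assume $R>0$. By passing to a limit, we may also assume that all $k_n$ are finite.

**Step 1: An ordered lifting.** On $E\times\mathbb R$, put
$$\ell(a,s)=s,\qquad\Delta(a,s)=Rs-\|a\|.$$
The function $\Delta$ is superadditive and positively homogeneous. Write $P\preceq P'$ if $\Delta(P'-P)\ge0$; this implies $\ell(P)\le\ell(P')$. The mapping $\widehat T(a,s)=(Ta,s+1)$ satisfies
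$$\Delta(\widehat TP'-\widehat TP)\ge\Delta(P'-P),$$
so it preserves the order.

Starting from $X_0=(y_0,0)$, define
$$M_n^0=X_n,\qquad M_n^{i+1}=(1-\tfrac12\gamma_n)X_n+\tfrac12\gamma_n\widehat TM_n^i,$$
$$X_{n+1}=(1-\gamma_n)X_n+\gamma_n\widehat TM_n^{k_n-1}=2M_n^{k_n}-X_n.$$
The first coordinate of $X_n$ is $y_n$, and $X_0\preceq\widehat TX_0$.

If $X_n\preceq\widehat TX_n$, induction on $i$ gives
$$X_n=M_n^0\preceq M_n^1\preceq\dots\preceq M_n^{k_n}\preceq X_{n+1}.$$
Also $X_n\preceq\widehat TM_n^{k_n-1}$, whence $X_{n+1}\preceq\widehat TM_n^{k_n-1}\preceq\widehat TX_{n+1}$. These relations therefore hold at every step.

Put
$$\mathcal S_n=\{M_j^i:n\le j<N,\ 0\le i<k_j\}\cup\{X_N\},\qquad\mathcal C_n=\operatorname{conv}\widehat T(\mathcal S_n).$$
Every $Z\in\mathcal C_n$ satisfies $X_n\preceq Z$. The recursions also give $\mathcal S_n\subset\operatorname{conv}(\{X_n\}\cup\mathcal C_n)$.

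**Step 2: The induction.** We claim that
$$\Delta(Z-X_n)\ge e^{-3\Gamma_n}\big[R\big(\ell(Z-X_n)+\Gamma_n/10\big)-D\big]\qquad(Z\in\mathcal C_n).\tag{3.11}$$
This holds for $n=0$, because all first coordinates lie within $D/2$ of $x^*$.

Assume (3.11) for some $n<N$, and write $\gamma=\gamma_n$. Its left side is concave in $Z$ and its right side is affine. To prove it for $n+1$, it thus suffices to find, for each $P\in\mathcal S_{n+1}$, a point $Z\in\mathcal C_n$ with
$$\begin{aligned}\Delta(\widehat TP-X_{n+1})&\ge e^{-3\gamma}\Delta(Z-X_n),\\ \ell(Z-X_n)&\ge\ell(\widehat TP-X_{n+1})+\gamma/10.\end{aligned}\tag{3.12}$$

Put $M=M_n^{k_n-1}$ and $M'=M_n^{k_n-2}$. Since $M_n^1\preceq M$,
$$h:=\ell(X_{n+1}-X_n)=\gamma(1+\ell(M-X_n))\ge\gamma(1+\gamma/2).$$
Furthermore,
$$\Delta(\widehat TP-X_{n+1})\ge(1-\gamma)\Delta(\widehat TP-X_n)+\gamma\Delta(P-M),\tag{3.13}$$
and both terms on the right are nonnegative.

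*Case $\gamma\le4/5$.* Here $1-\gamma\ge e^{-3\gamma}$ and $h\ge\gamma$. So $Z=\widehat TP$ satisfies (3.12).

*Case $\gamma>4/5$.* By Step 1, we can write
$$P=aX_n+(1-a)Z,\qquad0\le a\le1-\gamma,\quad Z\in\operatorname{conv}(\{\widehat TM\}\cup\mathcal C_{n+1}).$$
Then $Z\in\mathcal C_n$, $\widehat TM'\preceq Z$, and
$$P-M=(1-\tfrac12\gamma-a)(Z-X_n)+\tfrac12\gamma(Z-\widehat TM').$$
Hence $\Delta(P-M)\ge\frac12\gamma\Delta(Z-X_n)$. Since $\gamma^2/2\ge e^{-3\gamma}$, estimate (3.13) gives the first part of (3.12). The second follows from
$$\ell(Z-X_n)\ge\ell(P-X_n)=\ell(\widehat TP-X_{n+1})+h-1$$
and $h-1\ge3/25\ge\gamma/10$.

This proves (3.11). Now take $n=N$ and $Z=\widehat TX_N$. The left side equals $R-\|y_N-Ty_N\|$ and is nonnegative, so the lemma follows. ∎

Convergence is decided by the scalar sequence
$$t_1=0,\qquad t_{n+1}=\lambda_n+\beta_nt_n.\tag{3.14}$$
It lies in $[0,1]$ and satisfies
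$$(\lambda_n+\gamma_n)t_n=\lambda_n+t_n-t_{n+1}.\tag{3.15}$$

**Theorem 3.8.** *Let $K$ be a nonempty closed convex subset of a uniformly smooth Banach space. Let $T:K\to K$ be nonexpansive and $Q:K\to K$ a contraction. Assume $(A_2)$, and let $\{x_n\}$ be generated by (1.2), or more generally by (3.9).*

*If $T$ and $Q$ have a common fixed point, then $\{x_n\}$ converges strongly to it. Otherwise, $\{x_n\}$ converges strongly if and only if one of the following holds:*

(i) *$t_n\to t>0$, in which case the limit is the point $z_t$ of (2.3), and $z_t\notin F(T)$;*

(ii) *$t_n\to0$ and $F(T)\ne\emptyset$, in which case the limit is the solution $q$ of (1.1).*

*Proof.* A common fixed point is fixed by every $W_n$, so the first assertion follows from Lemma 3.6(a). Assume that there is none. Then $z_t\notin F(T)$ for $t>0$, by (2.3). Below we use the convention $\infty-1=\infty$.

**Step 1: Necessity.** Suppose that $x_n\to x$. By Lemma 3.6(c), $w_n^{k_n-1}\to x$. The points $y_n=t_nQx+(1-t_n)Tx$ lie in $K$ and satisfy
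$$y_{n+1}=\lambda_nQx+\beta_ny_n+\gamma_nTx.\tag{3.16}$$
Consequently,
$$\|x_{n+1}-y_{n+1}\|\le\beta_n\|x_n-y_n\|+o(1)(1-\beta_n).$$
Since $\sum(1-\beta_n)=\infty$, Lemma 2.1 gives $y_n\to x$.

If $Qx=Tx$, then $x$ would be a common fixed point. Hence $Qx\ne Tx$, so $t_n$ converges to some $t$, and $x=tQx+(1-t)Tx$. If $t=0$, this gives $x\in F(T)$.

**Step 2: Sufficiency of (i).** Define $y_n$ as above with $x=z_t$. Then $y_n\to x$. By (3.16), the first stage in the computation of $W_ny_n$ differs from $y_{n+1}$ by at most $\|y_n-x\|$. By Lemma 3.6(c), all the stages therefore tend to $x$, uniformly in their index. Using (3.16) again,
$$\|W_ny_n-y_{n+1}\|=o(1)(\lambda_n+\gamma_n).$$

Put $a_n=\|x_n-y_n\|$ and fix $\varepsilon>0$. Since $t_n\to t>0$, Lemma 3.6(a) and (3.15) give, for large $n$,
$$a_{n+1}\le(1-(1-c)\lambda_n)a_n+\varepsilon(\lambda_n+t_n-t_{n+1}).$$
Thus
$$a_{n+1}+\varepsilon t_{n+1}\le(1-(1-c)\lambda_n)(a_n+\varepsilon t_n)+2\varepsilon\lambda_n.$$
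Lemma 2.1 yields $\limsup a_n\le2\varepsilon/(1-c)$. As $\varepsilon$ is arbitrary, $x_n\to z_t$.

**Step 3: Under (ii), $R_n:=\|x_n-Tx_n\|\to0$.** Choose
$$D\ge2\max\{\|x_1-q\|,\|Qq-q\|/(1-c)\}.$$
The convex set $\{x\in K:\|x-q\|\le D/2\}$ is invariant under $T$ and $Q$. It therefore contains all iterates and stages.

Let $\tau_m=\sup_{k\ge m}t_k$. Once $\tau_m\le\frac12$, summation of (3.15) gives
$$\sum_{m\le k<n}\lambda_k\le2\tau_m\Big(1+\sum_{m\le k<n}\gamma_k\Big).\tag{3.17}$$
In particular, $\sum\gamma_n=\infty$. Fix $L\ge1$ and choose $n_1<n_2<\cdots$ with
$$L\le\sum_{n_j\le k<n_{j+1}}\gamma_k\le L+1.$$
By (3.17), the corresponding sums $\Lambda_j$ of the $\lambda_k$ tend to zero.

For $n_j\le k\le n_{j+1}$, compare $x_k$ with the orbit of the maps $W_k^0$ started at $x_{n_j}$. By Lemma 3.6(a) and (b), their distance is at most $2D\Lambda_j$. Since $I-T$ is 2-Lipschitz, Lemma 3.7 gives
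$$R_k\le R_{n_j}+4D\Lambda_j\qquad(n_j\le k\le n_{j+1}).$$
With $\sigma=Le^{-3(L+1)}/10\in(0,1)$, it also gives
$$R_{n_{j+1}}\le(1-\sigma)R_{n_j}+10\sigma D/L+4D\Lambda_j.$$
Hence $\limsup R_n\le10D/L$. Let $L\to\infty$.

**Step 4: Sufficiency of (ii).** We have $\lambda_n\le t_{n+1}\to0$. By Lemma 3.6(c),
$$\sup_i\|w_n^i-x_n\|\le2(D\lambda_n+R_n)\to0.$$
Fix $\varepsilon>0$. By Lemma 2.3 and uniform continuity of $J$, for large $n$ and all $i$,
$$2\langle Qq-q,J(w_n^i-q)\rangle\le(1-c)\varepsilon.$$
Apply (2.2) to $w_n^{i+1}-q$ with $y=\lambda_n(Qq-q)$, and use convexity of the squared norm:
$$\|w_n^{i+1}-q\|^2\le(c\lambda_n+\beta_n+\tfrac12\gamma_n)\|x_n-q\|^2+\tfrac12\gamma_n\|w_n^i-q\|^2+(1-c)\lambda_n\varepsilon.$$
The numbers $e_i=(\|w_n^i-q\|^2-\varepsilon)^+$ thus satisfy (3.10). It follows that
$$(\|x_{n+1}-q\|^2-\varepsilon)^+\le(1-(1-c)\lambda_n)(\|x_n-q\|^2-\varepsilon)^+.$$
By $(A_2)$, $\limsup\|x_n-q\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to q$. ∎

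**Corollary 3.9.** *Let $T$ be nonexpansive with $F(T)\ne\emptyset$. If $(A_2)$ holds and $\lambda_n=o(\gamma_n)$, then (1.2) and (3.9) converge strongly to the solution of (1.1). In particular, $(A_1)$, $(A_2)$ and $\limsup\beta_n<1$ suffice.*

*Proof.* Lemma 2.1, applied to (3.14) with $\sigma_n=\lambda_n+\gamma_n$, gives $t_n\to0$. Apply Theorem 3.8, noting that a common fixed point of $T$ and $Q$ solves (1.1). ∎

**Remark 3.10.** Corollary 3.9 removes $(A_7)$ and the lower bound in $(A_6)$ from Theorem 1.1. For $\beta_n=0$, a case excluded by $(A_6)$, it gives the theorems of [13, 25] under $(A_1)$ and $(A_2)$ alone.

## 4. Applications

### 4.1. Accretive mappings

Taking $K=E$ and $T=I-A$ in Theorem 3.3 gives a method for finding zeros.

**Theorem 4.1.** *Let $A:E\to E$ be continuous, accretive and of linear growth, with $A^{-1}(0)\ne\emptyset$. Under $(A_2)$ and $(B_1)$–$(B_3)$, the sequence*
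$$x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_n(I-A)\Big(\frac{x_n+x_{n+1}}2\Big)$$
*converges strongly to the unique $q\in A^{-1}(0)$ with $\langle(I-Q)q,J(x-q)\rangle\ge0$ for all $x\in A^{-1}(0)$.*

### 4.2. Variational inequality problems

Suppose that $S_K$ is a sunny nonexpansive retraction of $E$ onto $K$. Let $B:K\to E$ and $\mu>0$ be such that $I-\mu B$ is nonexpansive. The solutions $x\in K$ of
$$\langle Bx,J(y-x)\rangle\ge0\qquad(y\in K)$$
are the fixed points of $T=S_K(I-\mu B)$; see [3]. If a solution exists, $(A_2)$ holds and $t_n\to0$, then Theorem 3.8 shows that (3.9) converges strongly to a solution. Two evaluations of $B$ and of $S_K$ per step are enough.

## 5. Examples

In the first two examples, $K=E=\mathbb C$ is the Euclidean plane and $x_1\ne0$.

**Example 5.1.** Let $Tx=(1-i)x$ and $Q=0$, and use (3.8) with $0<b<1/2$. The explicit rule (1.3) gives
$$|x_{n+1}|^2=((1-\lambda_n)^2+\gamma_n^2)|x_n|^2,$$
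so $|x_n|\to\infty$. With the same data, the midpoint rule converges to 0 by Corollary 3.4.

**Example 5.2.** Let $Tx=(1-6i)x$, $Qx=-\frac34ix$, $\lambda_n=1/(2n)$ and $\gamma_n=1/2$. Then $T$ is a Lipschitz pseudocontraction, and (3.1) gives
$$(1+2i)x_{n+1}=\big(1-2\alpha_n-(2+\tfrac32\alpha_n)i\big)x_n.$$
Thus $|x_{n+1}|^2\ge(1+\frac25\alpha_n)|x_n|^2$, and $|x_n|\to\infty$. These weights satisfy every condition of Theorem 1.1, so that theorem does not extend unchanged to pseudocontractions. The example also shows that $\gamma_n\to0$ cannot be omitted from Theorem 3.3.

**Example 5.3.** Let $K=\mathbb R$ and $Tx=\sin x$, the mapping in the open question of [1]. Set
$$w_n=\lambda_nQx_n+\beta_nx_n+\gamma_n\sin x_n,\qquad x_{n+1}=\lambda_nQx_n+\beta_nx_n+\gamma_n\sin\frac{x_n+w_n}2.$$
This explicit sequence converges to 0 whenever $(A_2)$ holds and $t_n\to0$.

**Conclusion 5.4.** Under $(A_2)$ and $(B_1)$–$(B_3)$, the midpoint rule converges for continuous pseudocontractions of linear growth that have a fixed point. The optimal step exponent is 3 in $L^p(\mathbb R)$ for $3\le p<\infty$. For nonexpansive mappings, Theorem 3.8 decides convergence for all weights satisfying $(A_2)$, with exact or truncated implicit steps.

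## Open question

Consider the weights (3.8) in $L^p(\mathbb R)$, $1<p<\infty$, $p\ne2$. The results above do not decide the range $1/3\le b\le1/\min\{p,3\}$, which is the single value $b=1/3$ when $p\ge3$. Does the conclusion of Theorem 3.3 hold there?
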